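\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\row}{row}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\Prb}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\sh}{\mathrm{s}}
\newcommand{\lo}{\mathrm{l}}

\begin{document}

\title[Worst-Case Orderings on Random Systems]{Worst-Case Orderings of Adaptive Linear Solvers on Well-Conditioned Random Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adaptive row-action or column-action solver may revisit its search directions arbitrarily often before it completes a round, that is, before it has used them all. For such unrestricted orderings, the progress guaranteed by Meany's inequality is exponentially small in the dimension, even on well-conditioned Gaussian systems. We consider $r$ linearly independent directions of bounded condition number that are either Gaussian or obtained from fixed directions by a random orthogonal mixing. We prove that, with high probability, every round of every ordering removes a fraction $\exp(-O((\log\log r)^2))=r^{-o(1)}$ of the squared error. The ordering may depend on the matrix and on the whole history, and rounds may have any length. We also show that the conclusion fails for redundant directions. On an $n\times d$ Gaussian system with a fixed ratio $n/d>1$, every ordering of the columns halves the error in $d^{o(1)}$ rounds, whereas some periodic ordering of the rows, from some initial point, needs at least $\exp(d^\beta)$ rounds, for any fixed $\beta<1/3$.
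\end{abstract}

\maketitle

\section{Introduction}
\label{section-introduction}

Row-action and column-action methods, such as the Kaczmarz method and coordinate descent, solve a linear system by a sequence of inexpensive projections. Much of their appeal comes from the freedom to order these projections. A solver can follow large residuals, exploit orthogonality, or keep working on the equations that are already in memory. Patel, Jahangoshahi and Maldonado \cite{PJM2021,PJM2022} sought a single theory, with worst-case rates, for all such adaptive solvers, so that each new rule would not need its own analysis.

Good rates are known when the ordering is restricted. Independent sampling gives rates in expectation \cite{strohmer2009,leventhal2010}. If each of $r$ directions is used exactly once per round and the condition number is bounded, then a round removes a fraction of order at least $1/\log^2r$ of the squared error \cite{oswald1994}; see \cite{oswald2015,yu2026} for refinements. If repetitions are allowed but rounds have at most $N$ steps, the Cauchy--Schwarz inequality gives a rate that deteriorates polynomially in $N$.

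Unfortunately, much less is known without such restrictions. Convergence is classical when every direction recurs \cite{ostrowski1954}. Meany's inequality \cite{meany1969}, as extended to repetitions in \cite{PJM2019} (see \cite[Theorem 4.1]{PJM2021}), bounds the fraction removed in a round from below by a Gram determinant of the normalized directions. The bounds for unrestricted products in \cite{gunturk2019} also deteriorate exponentially in the number of directions. For the columns of a $2d\times d$ Gaussian matrix, the determinant is $e^{-\Theta(d)}$. Thus, even for this benign problem, these results allow a poorly designed rule to need exponentially many rounds.

In this work, we show that this does not happen for a well-conditioned random basis, and that it nearly does happen for redundant random directions.
\begin{enumerate}
\item Suppose the $r$ directions form a basis whose Gram matrix has bounded condition number and a sign-symmetric, concentrated distribution. Then, with probability at least $1-e^{-r}$, every round of every ordering removes a fraction $\exp(-O((\log\log r)^2))$ of the squared error (Theorem \ref{theorem-main}). Block, relaxed and inexact steps are covered. The result applies to Gaussian systems that are not nearly square, and to any well-conditioned full-rank system after one random orthogonal mixing of its independent rows or columns.
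\item For an $n\times d$ Gaussian matrix with a fixed ratio $n/d>1$ and any $\beta<1/3$, with probability tending to one, some periodic ordering of the rows and some initial point require at least $\exp(d^\beta)$ rounds to halve the error (Theorem \ref{theorem-stall}).
\end{enumerate}
Consequently, row-action and column-action methods, which obey the same recursion, have very different worst cases on the same Gaussian matrix.

The main difficulty in the first result is that the ordering may be chosen after the matrix is seen, and there are too many orderings for a union bound. We take a union bound only over nested chains of index sets, which yields a bounded potential on sets of directions. A deterministic argument on a binary tree of time intervals then controls all orderings by this potential.

The paper is organized as follows. In \S\ref{section-method}, we define the class of solvers. In \S\ref{section-notation}, we fix notation. In \S\ref{section-convergence}, we prove the rate for random bases. In \S\ref{section-stall}, we prove the lower bound for redundant directions. In \S\ref{section-applications}, we apply the results to specific systems and solvers. In \S\ref{section-conclusion}, we conclude.

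\section{The Adaptive Method}
\label{section-method}

Let $A\in\mathbb{R}^{n\times d}$ and $b\in\mathbb{R}^n$. As in \cite{PJM2021}, both families of solvers take the form
\begin{equation}\label{recursion}
y_{k+1}=y_k-M'w_k\frac{w_k'My_k}{\norm{M'w_k}^2},\qquad y_k\in\row(M),
\end{equation}
where
\begin{enumerate}
\item for a row-action method on a consistent system, $M=A$ and $y_k=x_k-x^*$, with $x^*$ the solution nearest to $x_0$; and
\item for a column-action method, $M=A'$ and $y_k=A(x_k-x^*)$, with $x^*$ a least squares solution.
\end{enumerate}
We call $y_k$ the error. The vector $w_k$ is selected by an arbitrary rule from a fixed set $\{h_1,\ldots,h_r\}$, and $a_i=M'h_i$ are the \emph{directions}. A \emph{round} is a stretch of consecutive steps that ends as soon as every direction has been used.

We measure progress in rounds because the Markovian and exploratory conditions of \cite{PJM2021} do not by themselves force convergence, even with finitely many directions. For example, take three independent equations, the first two not orthogonal, and always select the violated equation of smallest index. This rule is memoryless and always moves, but from a generic point it never uses the third equation.

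Except in \S\ref{section-stall}, the directions form a basis of $\row(M)$. Let $B=(a_i'a_j)$ be their Gram matrix and write $y_k=\sum_iv_k(i)a_i$. Then $\norm{y_k}^2=\norm{v_k}_B^2$, where $\norm{v}_B^2=v'Bv$. For an index set $S$, let $P_S$ be the $B$-orthogonal projection onto the vectors supported on $S$. A step of \eqref{recursion} becomes $v_{k+1}=v_k-P_{\{i\}}v_k$. We allow more general steps.

\begin{definition}[Run]\label{definition-run}
Let $\theta\in(0,1]$. A $\theta$-run consists of vectors $v_0,\ldots,v_N$ and index sets $S_0,\ldots,S_{N-1}$ such that $v_{k+1}-v_k$ is supported on $S_k$ and
\begin{equation}
\norm{v_k}_B^2-\norm{v_{k+1}}_B^2\geq\theta\norm{P_{S_k}v_k}_B^2 .
\end{equation}
Its \emph{active set} is $S=\bigcup_kS_k$. We denote by $\Lambda(B)$ the least $\Lambda$ such that, for every $\theta$ and every $\theta$-run,
\begin{equation}\label{efficiency}
\norm{v_0}_B^2-\norm{v_N}_B^2\geq\frac{\theta}{\Lambda}\norm{P_Sv_0}_B^2 .
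\end{equation}
\end{definition}

In words, every run makes at least $\theta/\Lambda(B)$ times the progress of an exact solve over all the directions that it touched. Exact vector or block steps have $\theta=1$. Note that $\Lambda(B)$ is unchanged when $B$ is multiplied by a positive scalar.

\section{Notation}
\label{section-notation}

A prime denotes transposition, $[r]=\{1,\ldots,r\}$, and $x_+=\max(x,0)$. The Euclidean and spectral norms are written $\norm{\cdot}$, and the Frobenius norm $\norm{\cdot}_F$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $X[U,T]$ is the submatrix with rows $U$ and columns $T$.

We normalize $B$ so that $I\preceq B\preceq\kappa I$. Let $H_S$ be $B[S,S]^{-1}$, padded with zeros to size $r\times r$. Then $\norm{H_S}\leq1$ and $P_S=H_SB$, so
\begin{equation}\label{residual}
\kappa^{-1}\norm{(Bv)_S}^2\leq\norm{P_Sv}_B^2\leq\norm{(Bv)_S}^2 .
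\end{equation}
Suppose $S$ and $T$ are disjoint, $c$ is supported on $T$, and $z=(I-P_S)c$. Then $z$ is supported on $S\cup T$ and $(Bz)_S=0$, so $z=H_{S\cup T}(Bz)_T$. Hence, for any vector $W$ supported on $U\subset S$,
\begin{equation}\label{extension}
\norm{z}\leq\norm{z}_B\leq\sqrt\kappa\norm{c},\qquad
|W'z|\leq\kappa\norm{H_{S\cup T}[U,T]}\,\norm{W}\,\norm{c}.
\end{equation}

\section{Convergence in Every Order for a Random Basis}
\label{section-convergence}

We need two properties of the distribution of $B$. They are verified for specific models in \S\ref{section-applications}.

\begin{definition}[Regular]\label{definition-regular}
Let $\kappa,\sigma\geq1$. A random $r\times r$ matrix $B$ with values in $\mathcal{B}=\{X=X':I\preceq X\preceq\kappa I\}$ is $(\kappa,\sigma)$-regular if
\begin{enumerate}
\item its distribution is invariant under conjugation by diagonal sign matrices; and
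\item for every $F:\mathcal{B}\to\mathbb{R}$ that is $1$-Lipschitz in the Frobenius norm and every $t\geq0$, $\Prb{F(B)>\E{F(B)}+t}\leq\exp(-rt^2/\sigma^2)$.
\end{enumerate}
\end{definition}

Regularity does not make the off-diagonal blocks of every $H_S$ small, since $S$ can be chosen after $B$ is seen. It does limit their total size along any decreasing chain of sets. The next definition records this budget.

\begin{definition}[Potential]\label{definition-potential}
Let $\Theta,\lambda\geq1$ and $\eta=e^{-\lambda}$. A $(\Theta,\lambda)$-potential for $B$ is a function $\psi$ from the subsets of $[r]$ to $[0,2\lambda]$ such that, for all $T\subset S\subset[r]$,
\begin{align}
\psi(S)-\psi(S\setminus T)&\geq\lambda|T|/r,\label{potential-size}\\
\psi(S)-\psi(S\setminus T)&\geq\sum_k\left(\frac{\norm{H_S[U_k,T_k]}^2}{\Theta}-\frac{\lambda|U_k|}{r}-\eta\right)_+ \label{potential-blocks}
\end{align}
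whenever the $T_k$ are pairwise disjoint subsets of $T$ and $U_k\subset S\setminus T_k$.
\end{definition}

\begin{lemma}\label{lemma-potential}
Let $B$ be $(\kappa,\sigma)$-regular and let $\lambda\geq1$. With probability at least $1-e^{-r}$, $B$ has a $(112\sigma^2,\lambda)$-potential.
\end{lemma}

\begin{proof}
Call $(S_k,T_k,U_k)_{k=1}^q$ a \emph{configuration} if $S_1\supset\cdots\supset S_q$; the sets $T_k$ and $U_k$ are disjoint nonempty subsets of $S_k$; the $T_k$ are pairwise disjoint; and, for $k<l$, either $S_l=S_k$ or $T_k\cap S_l=\emptyset$. Fix a configuration, a unit vector $z\in\mathbb{R}^r$, and unit vectors $u_k$ supported on $U_k$. Let
\[
F(B)=\sum_ku_k'H_{S_k}z_{T_k}.
\]
This involves only off-diagonal entries of the $H_{S_k}$, so $\E{F(B)}=0$ by sign symmetry.

We claim that $F$ is $1$-Lipschitz. Put $f_k=H_{S_k}u_k$ and $g_k=H_{S_k}z_{T_k}$. The derivative of $F$ in the direction $X$ is $-\sum_kf_k'Xg_k$. If $k<l$ and $S_k\neq S_l$, then $g_k'Bg_l=z_{T_k}'g_l=0$. Grouping the terms with equal $S_k$, we obtain, for any scalars $\beta_k$,
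\[
\Big\Vert\sum_k\beta_kg_k\Big\Vert^2\leq\Big\Vert\sum_k\beta_kg_k\Big\Vert_B^2\leq\sum_k\beta_k^2\norm{z_{T_k}}^2 .
\]
Applying this to each row gives $\norm{\sum_kf_kg_k'}_F^2\leq\sum_k\norm{f_k}^2\norm{z_{T_k}}^2\leq1$. The claim follows because $\mathcal{B}$ is convex.

Now let $z$ and the $u_k$ range over $\frac12$-nets of their spheres, of sizes at most $5^r$ and $5^{|U_k|}$. Choosing first the $u_k$ and then $z$ shows that the maximum of $F$ over the nets is at least $\frac14(\sum_k\norm{H_{S_k}[U_k,T_k]}^2)^{1/2}$. Use the threshold $t$ given by
\[
t^2/\sigma^2=4\log(q+1)+3+q\eta+(\lambda+2)\sum_k|U_k|/r .
\]
For each $q$, there are at most $(q+1)^{2r}$ choices of the sets $S_k$ and $T_k$. Moreover, $\sum_{U\subset[r]}5^{|U|}e^{-(\lambda+2)|U|}\leq e^{r\eta}$. Thus, the probability that $F>t$ for some configuration and some net points is at most
\[
\sum_{q\geq1}(q+1)^{-2r}(5e^{-3})^r\leq e^{-r}.
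\]
We have $\log(q+1)\leq\lambda+q\eta$. So, outside this event and with $\Theta=112\sigma^2$, every configuration satisfies
\begin{equation}\label{budget}
\sum_k\left(\frac{\norm{H_{S_k}[U_k,T_k]}^2}{\Theta}-\frac{\lambda|U_k|}{r}-\eta\right)\leq\lambda .
\end{equation}

Let $\phi(S,T)$ be the largest possible value of the right side of \eqref{potential-blocks}. Define
\[
\psi(S)=\frac{\lambda|S|}{r}+\max\sum_j\phi(S^{j-1},S^{j-1}\setminus S^j),
\]
where the maximum is over finite chains $S=S^0\supset S^1\supset\cdots$. The positive terms that arise from a chain form a configuration, so $\psi\leq2\lambda$ by \eqref{budget}. Placing $S$ in front of an optimal chain for $S\setminus T$ gives \eqref{potential-size} and \eqref{potential-blocks}.
\end{proof}

The rest of the argument is deterministic. The key case is a sequence of exact block solves, each on a set that has nearly the full potential.

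\begin{lemma}\label{lemma-core}
There is an absolute constant $C_0\geq1$ with the following property. Let $r\geq16$, $I\preceq B\preceq\kappa I$ and $\Theta\geq1$, and put
\begin{equation}\label{parameters}
\begin{gathered}
c_0=(2\kappa\Theta)^{-C_0},\qquad m=\lceil\log_2\log_2r\rceil,\qquad p=m+\lceil\log_2r\rceil,\\
\varepsilon=c_0/m,\qquad\lambda=\log(p^2/c_0).
\end{gathered}
\end{equation}
Let $\psi$ be a $(\Theta,\lambda)$-potential for $B$. Let $S^0,\ldots,S^N$ have union $S$ and satisfy $\psi(S)-\psi(S^t)\leq\varepsilon$. Suppose $P_{S^t}\xi_t=0$ for all $t$, and $\xi_{t+1}-\xi_t$ is supported on $S^t\cup S^{t+1}$ for $t<N$. Then
\begin{equation}
\norm{P_S\xi_0}_B^2\leq4\kappa\sum_{t<N}\norm{\xi_{t+1}-\xi_t}^2 .
\end{equation}
\end{lemma}

The proof splits time dyadically, as in the Rademacher--Menshov inequality and the triangular truncation bound of \cite{oswald1994}, and normalizes on a maximizing interval, as is usual for Carleson measures. Estimating each scale separately would cost a factor $\log r$. We reduce this cost to $m$ by summing the potential along branches.

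\begin{proof}
\emph{Step 1: a tree of time intervals.} For an interval $K\subset\{0,\ldots,N\}$, let $D(K)$ be the sum of $\norm{\xi_{t+1}-\xi_t}^2$ over $t,t+1\in K$. If $K$ is not a singleton, cut it at a weighted median transition into a left child and a right child, each nonempty and with $D\leq D(K)/2$. Starting from the root $\{0,\ldots,N\}$, this gives a finite binary tree whose leaves are the singletons. A node at distance $j$ from the root has weight $\omega(K)=2^{-j}$, so $D(K)\leq\omega(K)D(\mathrm{root})$. Write $K^{(g)}$ for the $g$-th ancestor of $K$, with $K^{(0)}=K$.

Say that $i$ is \emph{active} at time $t$ if $i\in S^t$, and let $S(K)=\bigcup_{t\in K}S^t$. The vector $\xi^K=(I-P_{S(K)})\xi_t$ is the same for all $t\in K$, and it equals $\xi_t$ when $K=\{t\}$. For $K$ other than the root, define
\begin{align*}
T_K&=S(K^{(1)})\setminus S(K),&\Delta_K&=\psi(S(K^{(1)}))-\psi(S(K)),\\
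z_K&=\xi^K-\xi^{K^{(1)}},&c_K&=(z_K)_{T_K}.
\end{align*}
Since $z_K$ is supported on $S(K^{(1)})$ and $P_{S(K)}z_K=0$, we have $z_K=(I-P_{S(K)})c_K$. Along the branch to a leaf $t$, the sets $T_K$ are disjoint, and the vectors $z_K$ are $B$-orthogonal with sum $P_S\xi_t$.

\emph{Step 2: labels.} Let $i\in T_J$. Then $i$ is inactive throughout $J$ and is active at some time in the sibling $J^*$ of $J$. Let $t$ be the time of this kind that is closest to $J$. Give the pair $(i,J)$ the \emph{label} $e=(i,t,\text{side of }J)$, where the side is left or right. Write $i_e=i$ and $t_e=t$, and call $J$ a \emph{piece} of $e$. The pieces of $e$ are siblings of nodes on the branch to $t_e$, so they have distinct weights.

Let $\bar t_e$ be the time adjacent to $t_e$ on the side of the pieces, and put $\delta_e=(\xi_{\bar t_e}-\xi_{t_e})(i_e)$. The coordinate $i_e$ is inactive, and hence constant, from any piece $J$ through $\bar t_e$. Therefore $\xi^J(i_e)=\xi_{\bar t_e}(i_e)$, and telescoping gives
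\begin{equation}\label{identity}
z_J(i_e)=\delta_e+\sum_{K:\,t_e\in K\subset J^*}z_K(i_e).
\end{equation}

For a node $R$, let
\[
Q(R)=\sum_e\max\{z_J(i_e)^2:J\subsetneq R\text{ is a piece of }e\},
\]
where the sum is over labels that have such a piece. Step 1 and \eqref{extension} give $\norm{P_S\xi_0}_B^2\leq\kappa\sum_{K\ni0}\norm{c_K}^2\leq\kappa Q(\mathrm{root})$. Choose $R$ to maximize $Q(R)/\omega(R)$, and write $Q=Q(R)$. It suffices to prove $Q\leq4D(R)$, for then $Q(\mathrm{root})\leq4D(R)/\omega(R)\leq4D(\mathrm{root})$.

From now on, pieces and sums over nodes are restricted to proper descendants of $R$, and weights are rescaled so that $\omega(R)=1$. By maximality,
\begin{equation}\label{holder}
\norm{c_K}^2\leq Q(K^{(1)})\leq2Q\,\omega(K).
\end{equation}
The $\Delta_K$ are nonnegative and telescope along each branch. Averaging over the leaves with their weights, we find
\begin{equation}\label{branch}
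\sum_{K\ni t}\Delta_K\leq\varepsilon\quad\text{for every }t,\qquad\sum_K\omega(K)\Delta_K\leq\varepsilon .
\end{equation}

For each label, choose a maximizing piece $J_e$ and let $\alpha_e=z_{J_e}(i_e)$, so that $\sum_e\alpha_e^2=Q$. Say that $e$ \emph{tests} $K$ if $t_e\in K\subset J_e^*$. Let $W_K(i)$ be the sum of $\alpha_e$ over the labels with $i_e=i$ that test $K$. The vector $W_K$ is supported on $S(K)$. Each of its entries has at most two terms, because $t_e$ must be the first or last active time of $i_e$ in $K$, according to the side of $e$.

A coordinate and a transition determine at most one label, so $\sum_e\delta_e^2\leq D(R)$. Multiplying \eqref{identity} for $J=J_e$ by $\alpha_e$ and summing yields
\[
Q\leq\sqrt{Q\,D(R)}+\sum_KW_K'z_K .
\]
Thus, it remains to prove
\begin{equation}\label{goal}
\sum_K|W_K'z_K|\leq Q/2 .
\end{equation}
Below, $\lesssim$ hides a factor $(2\kappa\Theta)^C$, where $C$ is absolute and independent of $C_0$.

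\emph{Step 3: counting.} Let $\omega(e)$ be the largest weight of a piece of $e$. By \eqref{potential-size} and \eqref{branch},
\[
\sum_e\omega(e)\leq\sum_J\omega(J)|T_J|\leq r\varepsilon/\lambda .
\]
Call $(e,K)$ an \emph{incidence} if $K$ is a piece of $e$ or $e$ tests $K$. Its \emph{depth} is the nonnegative integer $\log_2(\omega(e)/\omega(K))$. A label has at most one incidence of each kind at each depth. Let $\mu_K^j$ be $\lambda/r$ times the number of incidences at $K$ of depth at least $j$. Then
\begin{equation}\label{count}
\sum_K\omega(K)\mu_K^j\leq4\cdot2^{-j}\varepsilon,\qquad
\sum_{K:\,\mu_K^j>0}\omega(K)\leq4\cdot2^{-j}r\varepsilon .
\end{equation}

Let $W_K^j$ be the part of $W_K$ that comes from depth exactly $j$, so that $\sum_K\norm{W_K^j}^2\leq2Q$. By \eqref{extension}, \eqref{holder} and \eqref{count}, the depths $j\geq p$ contribute
\begin{equation}\label{deep}
\sum_{j\geq p}\sum_K|(W_K^j)'z_K|\lesssim Q\sum_{j\geq p}(2^{-j}r\varepsilon)^{1/2}\lesssim Q\sqrt\varepsilon .
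\end{equation}
Split the rest into a short part $W_K^{\sh}=\sum_{j<m}W_K^j$ and a long part $W_K^{\lo}=\sum_{m\leq j<p}W_K^j$. Likewise, let $T_K^{\lo}$ consist of the $i\in T_K$ for which the label of $(i,K)$ has depth at least $m$ at $K$. Let $c_K^{\lo}$ be the restriction of $c_K$ to $T_K^{\lo}$, and let $c_K^{\sh}=c_K-c_K^{\lo}$. Applying $I-P_{S(K)}$ gives $z_K=z_K^{\sh}+z_K^{\lo}$. Counting depths, we have
\begin{equation}\label{squares}
\sum_K\big(\norm{W_K^{\sh}}^2+\norm{c_K^{\sh}}^2\big)\lesssim mQ,\qquad
\sum_K\big(\norm{W_K^{\lo}}^2+\norm{c_K}^2\big)\lesssim pQ .
\end{equation}
Here, the entries of $c_K$ of depth at least $p$ are bounded using \eqref{holder} and \eqref{count}. Each label tests nodes on only one branch, so \eqref{branch} gives, for each $g\geq0$,
\begin{equation}\label{weighted}
\sum_{K:\,K^{(g)}\subsetneq R}\Delta_{K^{(g)}}\norm{W_K^{\lo}}^2\leq2\varepsilon Q .
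\end{equation}
Finally, since $p2^{-m}\leq2$, the Cauchy--Schwarz inequality with \eqref{holder}, \eqref{count} and \eqref{squares} gives
\begin{equation}\label{small}
\sum_K\big(\sqrt{\mu_K^m}+\sqrt\eta\big)\norm{W_K^{\lo}}\norm{c_K}\lesssim Q\big(\sqrt\varepsilon+p\sqrt\eta\big).
\end{equation}

\emph{Step 4: terms with a short factor.} Apply \eqref{extension} with the sets $S(K)$ and $T_K$, and then \eqref{potential-blocks} with a single block. Using \eqref{holder}, \eqref{branch}, \eqref{count} and \eqref{squares},
\begin{equation}\label{short-one}
\begin{aligned}
\sum_K|(W_K^{\sh})'z_K|&\lesssim\sum_K\Big(\sqrt{\Delta_K+\mu_K^0}+\sqrt\eta\Big)\norm{W_K^{\sh}}\norm{c_K}\\
&\lesssim\sqrt{mQ}\,\Big(Q\sum_K\omega(K)(\Delta_K+\mu_K^0)\Big)^{1/2}+Qp\sqrt\eta\\
&\lesssim Q\big(\sqrt{m\varepsilon}+p\sqrt\eta\big).
\end{aligned}
\end{equation}
Similarly, by \eqref{weighted} with $g=0$, \eqref{squares} and \eqref{small},
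\begin{equation}\label{short-two}
\begin{aligned}
\sum_K|(W_K^{\lo})'z_K^{\sh}|&\lesssim\sum_K\big(\sqrt{\Delta_K}+\sqrt{\mu_K^m}+\sqrt\eta\big)\norm{W_K^{\lo}}\norm{c_K^{\sh}}\\
&\lesssim Q\big(\sqrt{m\varepsilon}+p\sqrt\eta\big).
\end{aligned}
\end{equation}

\emph{Step 5: terms with two long factors.} In this step, we sum only over $K$ with $T_K^{\lo}\neq\emptyset$. Let $i\in T_K^{\lo}$, and let $e$ be the label of $(i,K)$. The largest piece of $e$ is the sibling of $K^{(g)}$ for some $g\geq m$, and this $K^{(g)}$ is a child of the side opposite to that of $K$. Let $g(K)$ be the least $g\geq m$ for which $K^{(g)}$ and $K$ have opposite sides. Let $J(K)$ be the sibling of $K^{(g(K))}$, and let $L(K)\subset R$ be its parent.

The node $J(K)$ either is the largest piece of $e$ or lies between that piece and $t_e$. In both cases it is a piece of $e$. Hence $T_K^{\lo}\subset T_{J(K)}$. Moreover, for fixed values of $J(K)$ and $g(K)$, the sets $T_K^{\lo}$ are pairwise disjoint, because a label has only one piece of each weight.

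Write $H=H_{S(L(K))}$, let $U_K$ be the support of $W_K^{\lo}$, and put
\[
o_K=\big(\norm{H[U_K,T_K^{\lo}]}^2/\Theta-\mu_K^m-\eta\big)_+ .
\]
By \eqref{potential-blocks}, the sum of $o_K$ over the nodes with $J(K)=J$ and $g(K)=g$ is at most $\Delta_J$. These nodes have weight $2^{-g}\omega(J)$. Therefore $\sum_K\omega(K)o_K\leq2^{1-m}\varepsilon$, and, as in \eqref{small},
\begin{equation}\label{outliers}
\sum_K\sqrt{o_K}\,\norm{W_K^{\lo}}\norm{c_K}\lesssim Q\sqrt\varepsilon .
\end{equation}

Let $Z=S(K)\cup T_K^{\lo}$ and $Y=S(L(K))\setminus Z$. The block inverse formula states that
\[
H_Z[Z,Z]=H[Z,Z]-H[Z,Y]\,H[Y,Y]^{-1}H[Y,Z],
\]
where $\norm{H[Y,Y]^{-1}}\leq\kappa$, and the last term is absent if $Y$ is empty. Put
\[
\rho_K=\psi(S(L(K)))-\psi(S(K))=\sum_{g=0}^{g(K)}\Delta_{K^{(g)}}.
\]
By \eqref{potential-blocks}, both $\norm{H[U_K,Y]}^2$ and $\norm{H[T_K^{\lo},Y]}^2$ are at most $\Theta(\rho_K+\mu_K^m+\eta)$. Consequently,
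\begin{equation}\label{reroot}
\norm{H_Z[U_K,T_K^{\lo}]}\lesssim\sqrt{o_K}+\sqrt{\mu_K^m}+\sqrt\eta+\rho_K ;
\end{equation}
when $\mu_K^m>1$, this follows directly from $\norm{H_Z}\leq1$.

It remains to sum the terms with $\rho_K$. If $g(K)\geq g>m$, then $K^{(m)},\ldots,K^{(g-1)}$ all have the same side as $K$. So, for any $g\geq0$ and any node $J$, the nodes $K$ with $K^{(g)}=J$ and $g(K)\geq g$ have total weight at most $2^{-(g-m)_+}\omega(J)$. By the Cauchy--Schwarz inequality, \eqref{weighted}, \eqref{holder} and \eqref{branch},
\begin{align*}
\sum_K\rho_K\norm{W_K^{\lo}}\norm{c_K}
&\leq\sum_{g\geq0}(2\varepsilon Q)^{1/2}\Big(2Q\sum_{K:\,g(K)\geq g}\omega(K)\Delta_{K^{(g)}}\Big)^{1/2}\\
&\leq2\varepsilon Q\sum_{g\geq0}2^{-(g-m)_+/2}\lesssim m\varepsilon Q .
\end{align*}
Together with \eqref{extension}, \eqref{small}, \eqref{outliers} and \eqref{reroot}, this gives
\begin{equation}\label{long}
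\sum_K|(W_K^{\lo})'z_K^{\lo}|\lesssim Q\big(\sqrt\varepsilon+p\sqrt\eta+m\varepsilon\big).
\end{equation}

Since $m\varepsilon=p^2\eta=c_0$, the sum of \eqref{deep}, \eqref{short-one}, \eqref{short-two} and \eqref{long} is $\lesssim\sqrt{c_0}\,Q$. Taking $C_0$ large enough proves \eqref{goal}.
\end{proof}

We now combine the two lemmas by induction on the potential of the active set.

\begin{theorem}\label{theorem-main}
There is an absolute constant $C$ such that, if $r\geq16$ and $B$ is a $(\kappa,\sigma)$-regular $r\times r$ matrix, then with probability at least $1-e^{-r}$,
\begin{equation}\label{main-bound}
\Lambda(B)\leq\Lambda_r:=\exp\big((2\kappa\sigma)^C(\log\log r)^2\big).
\end{equation}
\end{theorem}

\begin{proof}
Take $\Theta=112\sigma^2$ and the parameters \eqref{parameters}, and work on the event that Lemma \ref{lemma-potential} supplies a potential $\psi$. Fix $\theta$. For a run with active set $S$, let $G=\norm{P_Sv_0}_B^2$ and $E=(\norm{v_0}_B^2-\norm{v_N}_B^2)/\theta$. The quantity $E$ is additive under concatenation. The vector $(I-P_S)v_k$ is constant along the run, so $\norm{P_Sv_k}_B^2$ decreases from $G$ to $G-\theta E$.

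Suppose a run is the concatenation of two runs with active sets $S^1$ and $S^2$ that meet at $v$. By \eqref{residual},
\begin{equation}\label{concatenate}
\begin{aligned}
G=\theta E_1+\norm{P_{S^1\cup S^2}v}_B^2
&\leq\theta E_1+\kappa\big(\norm{P_{S^1}v}_B^2+\norm{P_{S^2}v}_B^2\big)\\
&\leq\kappa(G_1+G_2).
\end{aligned}
\end{equation}

We prove by induction on $j\geq0$ that $G\leq(17\kappa^3)^jE$ whenever $\psi(S)<j\varepsilon$. The case $j=0$ is vacuous. Assume the claim for $j$, and consider a nonempty run with $j\varepsilon\leq\psi(S)<(j+1)\varepsilon$. Cut it, from the left, into shortest nonempty segments whose active sets have potential at least $j\varepsilon$, and attach any remainder to the last segment. Each segment is a concatenation of at most three runs, each of which is a single step or has potential below $j\varepsilon$. A single step has $G\leq E$. Hence, by \eqref{concatenate}, segment $t$ satisfies $G_t\leq\kappa^2(17\kappa^3)^jE_t$.

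Number the segments from zero. Let $S^t$ be the active set of segment $t$, and let $\xi_t=(I-P_{S^t})v$ for any iterate $v$ of that segment. Then $\psi(S)-\psi(S^t)\leq\varepsilon$ and $P_{S^t}\xi_t=0$. If $v$ is the junction of two segments, then $\xi_{t+1}-\xi_t=P_{S^t}v-P_{S^{t+1}}v$. This vector is supported on $S^t\cup S^{t+1}$ and has squared norm at most $2(G_t+G_{t+1})$. By Lemma \ref{lemma-core},
\[
G=G_0+\norm{P_S\xi_0}_B^2\leq(1+16\kappa)\sum_tG_t\leq(17\kappa^3)^{j+1}E ,
\]
which completes the induction. Since $\psi\leq2\lambda$, we conclude that $\Lambda(B)\leq(17\kappa^3)^{1+2\lambda/\varepsilon}$. Substituting \eqref{parameters} gives \eqref{main-bound}.
\end{proof}

The event in Theorem \ref{theorem-main} depends only on $B$, so it serves all solvers at once. Let $\tau_0=0$, and let $\tau_j$ be the number of steps in the first $j$ rounds.

\begin{corollary}\label{corollary-rounds}
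On the event of Theorem \ref{theorem-main}, for every initial error and every solver whose steps satisfy Definition \ref{definition-run},
\begin{equation}
\norm{y_{\tau_j}}^2\leq(1-\theta/\Lambda_r)^j\norm{y_0}^2\qquad\text{whenever }\tau_j<\infty .
\end{equation}
In particular, for fixed $\kappa$, $\sigma$ and $\theta$, the error is halved within $r^{o(1)}$ rounds.
\end{corollary}

\begin{proof}
Apply \eqref{efficiency} to each round, for which $P_S=I$.
\end{proof}

\section{Stalling for Redundant Random Directions}
\label{section-stall}

We now show that linear independence cannot be dropped. We build a small system on which projections reverse a vector with very little loss, and then find an approximate copy of it inside a Gaussian system. Turning a vector by projecting onto many nearby lines is classical; it appears in the example of \cite{oswald2015} and underlies the divergent products of \cite{kopecka2015}. We iterate this device. Below, \emph{projecting along} $f$ means projecting orthogonally onto $f^\perp$.

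\begin{lemma}\label{lemma-turn}
There is an absolute constant $C$ such that, for every integer $\ell\geq0$, there are a set of at most $C(\ell+1)$ unit vectors in $\mathbb{R}^{2\ell+2}$, a product $\Pi$ of at most $C^{\ell+1}$ projections along them, and a unit vector $u$ with $\Pi u=-(1-\delta)u$ and $0\leq\delta\leq2^{-\ell}$.
\end{lemma}

\begin{proof}
Write $\mathbb{R}^3=\mathrm{span}(u_*)\oplus\mathcal{E}$ orthogonally, with $u_*$ a unit vector. Fix a unit vector $w\in\mathcal{E}$, and let $f=\alpha u_*+\sqrt{1-\alpha^2}\,w$ with $\alpha=1/4$. We first find unit vectors $f_1,\ldots,f_q$, each equal to $f$ or lying in $\mathcal{E}$, such that the points $z_0=u_*$ and $z_j=(I-2f_jf_j')z_{j-1}$ satisfy
\begin{equation}\label{gadget}
z_q=-u_*,\qquad\sum_j(f_j'z_{j-1})^2\leq1/4 .
\end{equation}
Call this sum the cost. Reflections along vectors of $\mathcal{E}$ can rotate the $\mathcal{E}$-component of a point to any position on its circle at arbitrarily small cost, by following many short chords.

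First reflect along $f$. This costs $\alpha^2$ and gives $u_*'z_1=7/8$. A unit vector $z$ with $|u_*'z|\leq7/8$ has an $\mathcal{E}$-component of norm at least $2\alpha\sqrt{1-\alpha^2}$. So a rotation can give $f'z$ any value $s\in[0,\alpha/2]$, and reflecting along $f$ then lowers $u_*'z$ by $2\alpha s$ at cost $s^2$. Many equal steps of this kind, followed by a rotation, lead from $z_1$ to $-z_1$ at arbitrarily small cost. A last reflection along $f$ reaches $-u_*$ and costs $\alpha^2$. This proves \eqref{gadget}.

Choose $q_0\geq3$ with $\delta_0=1-\cos^{q_0}(\pi/q_0)\leq2^{-q-2}$. We prove the lemma by induction, with the additional claims that $\delta\leq2^{-\ell}\delta_0$ and that at most $q_0$ of the vectors are not orthogonal to $u$. For $\ell=0$, project onto $q_0$ lines in the plane at successive angles $\pi/q_0$.

For the inductive step, let $V=u^\perp\subset\mathbb{R}^{2\ell+2}$ and $\mathbb{R}^{2\ell+4}=V\oplus\mathbb{R}^3$. For each $j$, copy the old vectors by the isometry that fixes $V$ and sends $u$ to $f_j$. The corresponding copy of $\Pi$ acts on $\mathbb{R}^3$ as $I-(2-\delta)f_jf_j'$. Apply these $q$ copies in order to $u_*$, and then project along two orthonormal vectors of $\mathcal{E}$. The result is $-(1-\tilde\delta)u_*$ for some $\tilde\delta\geq0$. Expanding in powers of $\delta$ and using $f_j'z_j=-f_j'z_{j-1}$,
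\[
\tilde\delta\leq\delta\sum_j(f_j'z_{j-1})^2+2^q\delta^2\leq\delta/2 .
\]
The old vectors in $V$ are shared by all copies, so at most $qq_0+2$ vectors are added. Only the copy for $f$ contains vectors that are not orthogonal to $u_*$, and it has at most $q_0$ of them. The length of the product is multiplied by $q$ and increased by two.
\end{proof}

\begin{lemma}\label{lemma-embed}
Fix $\rho>1$ and $C_1\geq1$. Let $A$ be an $n\times d$ standard Gaussian matrix with $n=\lceil\rho d\rceil$ and rows $a_i'$. Let $k^3=o(d)$, and let $f_1,\ldots,f_q\in\mathbb{R}^k$ be given unit vectors with $q\leq C_1k$. With probability tending to one, there are a set $T\subset\{q+1,\ldots,n\}$ of size $d-k$ and a $d\times k$ matrix $N_T$, whose columns are an orthonormal basis of $\{a_i:i\in T\}^\perp$, such that
\begin{equation}\label{match}
\norm{N_T'a_i-f_i}\leq e^{-C_1k},\qquad i=1,\ldots,q .
\end{equation}
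\end{lemma}

\begin{proof}
The constants here may depend on $\rho$ and $C_1$. The number of admissible sets $T$ is exponential in $d$. For small $c>0$, greedy selection therefore gives a family of at least $e^{cd}$ of them in which distinct members satisfy $|T\setminus U|\geq cd$. Choose $N_T$ as a measurable function of the rows in $T$, and let $\Omega_T$ be the event \eqref{match}. The vectors $N_T'a_i$, $i\leq q$, are independent and standard Gaussian. Hence $\pi=\Prb{\Omega_T}$ does not depend on $T$, and $\pi\geq e^{-O(k^3)}=e^{-o(d)}$.

For distinct members $T$ and $U$, let $\Gamma=N_T'N_U$ and $\gamma=\norm{\Gamma}$. Given the rows in $T\cap U$, the ranges of $N_T$ and $N_U$ are independent uniform $k$-dimensional subspaces of a space of dimension at least $cd$. Two $\frac14$-nets and the spherical cap bound give
\begin{equation}\label{angle}
\Prb{\gamma>t}\leq2\cdot81^ke^{-cdt^2/8}.
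\end{equation}
Given the rows with index above $q$, the pairs $(N_T'a_i,N_U'a_i)$ are independent centered Gaussian vectors with covariance $\left(\begin{smallmatrix}I&\Gamma\\\Gamma'&I\end{smallmatrix}\right)$. If $\gamma\leq1/2$, then at points of squared norm at most $8$, their density is at most $\exp(k\gamma^2+4\gamma)$ times the standard Gaussian density. Thus,
\[
\Prb{\Omega_T\cap\Omega_U}\leq\pi^2\,\E{e^{q(k\gamma^2+4\gamma)}}+\Prb{\gamma>1/2}.
\]
By \eqref{angle}, the last term is $o(\pi^2)$. Also by \eqref{angle}, $\gamma^2=O((k+\zeta)/d)$ for a random variable $\zeta\geq0$ with $\Prb{\zeta>t}\leq e^{-t}$. Since $k^3=o(d)$, the exponent is at most $o(1)(1+\zeta)$, and the expectation is $1+o(1)$, uniformly in $T$ and $U$. Because $e^{cd}\pi\to\infty$, Chebyshev's inequality shows that some $\Omega_T$ occurs with probability tending to one.
\end{proof}

\begin{theorem}\label{theorem-stall}
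Fix $\rho>1$ and $0<\beta<1/3$, and let $A$ be a $\lceil\rho d\rceil\times d$ standard Gaussian matrix. With probability tending to one as $d\to\infty$, there are a unit vector $y_0$ and a finite sequence of rows, containing every row, whose Kaczmarz product $\Pi$ satisfies
\begin{equation}
\norm{\Pi y_0+y_0}\leq\tfrac12\exp(-d^\beta).
\end{equation}
Consequently, repeating this sequence gives $\norm{\Pi^jy_0}\geq1/2$ for all $j\leq\exp(d^\beta)$.
\end{theorem}

\begin{proof}
Take the vectors of Lemma \ref{lemma-turn} with $\ell=\lceil4d^\beta\rceil$, and let $k=2\ell+2$. Apply Lemma \ref{lemma-embed} with a constant $C_1$ large enough that $C^{\ell+1}e^{-C_1k}\leq2^{-\ell}$. Identify $\mathcal{N}=\{a_i:i\in T\}^\perp$ with $\mathbb{R}^k$ by $N_T$, and let $y_0=N_Tu$.

Almost surely, $N_T'a_i\neq0$ for all $i\notin T$. For such $i$, let $\Pi_i$ be the orthogonal projection onto $\mathcal{N}\cap a_i^\perp$. On $\mathcal{N}$, it is the projection along $N_T'a_i$. For $i\leq q$, this differs from the projection along $f_i$ by at most $e^{-C_1k}$ in norm. Hence some product of the $\Pi_i$ moves $y_0$ to within $2^{1-\ell}$ of $-y_0$.

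The squared step lengths of this product add up to its loss of squared norm, which is at most $2^{2-\ell}$. So every step, and the final distance to $-y_0$, is at most $s=2^{1-\ell/2}$. Every linear functional vanishes or changes sign on the way from $y_0$ to $-y_0$. Therefore, for each $i\notin T$, some iterate is within $s$ of $\mathcal{N}\cap a_i^\perp$. Insert $\Pi_i$ at that place. Since projections are nonexpansive, all these insertions together move the endpoint by at most $ns$, where $n=\lceil\rho d\rceil$.

Finally, repeated Kaczmarz sweeps through the rows $T\cup\{i\}$ converge to $\Pi_i$ \cite{halperin1962}. Replacing each $\Pi_i$ by sufficiently many sweeps gives a sequence that contains every row and satisfies $\norm{\Pi y_0+y_0}\leq(n+2)s$. This is at most $\frac12\exp(-d^\beta)$ for large $d$. The last claim follows from $\norm{\Pi^jy_0-(-1)^jy_0}\leq j\norm{\Pi y_0+y_0}$.
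\end{proof}

\section{Applications}
\label{section-applications}

Here, we verify Definition \ref{definition-regular} for two classes of systems, and Definition \ref{definition-run} for several kinds of solvers.

\subsection{Random Orthogonal Mixing}

Any well-conditioned full-rank system can be made regular by one random choice of $\{h_1,\ldots,h_r\}$.

\begin{proposition}\label{proposition-haar}
Let $M$ have $r\geq16$ linearly independent rows, and let $MM'$ have condition number at most $\kappa$. If $h_1,\ldots,h_r$ are the columns of a Haar distributed orthogonal matrix $O$, then a multiple of $B=O'MM'O$ is $(\kappa,14\kappa)$-regular.
\end{proposition}

\begin{proof}
Rescale so that $I\preceq MM'\preceq\kappa I$. Sign symmetry follows from the invariance of Haar measure. Since $MM'$ commutes with a reflection, the law of $B$ is unchanged if $O$ is drawn from $SO(r)$. On $SO(r)$, a function that is $L$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-(r-2)t^2/(24L^2))$ \cite[Theorem 5.17]{meckes2019}. The map $O\mapsto B$ is $2\kappa$-Lipschitz, and the result follows.
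\end{proof}

Thus, Corollary \ref{corollary-rounds} applies to row-action methods when $A$ has full row rank, and to column-action methods for least squares when $A$ has full column rank. It also applies to Gauss--Seidel on $B=O'AO$ when $A$ is positive definite. The solver may inspect $O$ before choosing its ordering.

\subsection{Gaussian Systems}

For Gaussian matrices, no mixing is needed.

\begin{proposition}\label{proposition-gaussian}
For every $\rho>1$, there are $c,C>0$ such that, if $A$ is an $n\times d$ standard Gaussian matrix with $d\geq16$ and $n\geq\rho d$, then $\Lambda(A'A)\leq\exp(C(\log\log d)^2)$ with probability at least $1-3e^{-cd}$.
\end{proposition}

\begin{proof}
Let $a=(1-\rho^{-1/2})/2$. With probability at least $1-2e^{-a^2n/2}$, the singular values of $A/\sqrt n$ lie in $[a,3]$ \cite[Corollary 5.35]{vershynin2010}. Define $\varphi(s)=\min(\max(|s|,a),3)^2/a^2$ and $\tilde B=\varphi((A'A/n)^{1/2})$. On this event, $\tilde B$ is a multiple of $A'A$.

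The matrix $\tilde B$ has a sign-symmetric law and satisfies $I\preceq\tilde B\preceq(9/a^2)I$. As $\varphi$ is even, $\tilde B$ is the lower right block of $\varphi$ applied to $n^{-1/2}\left(\begin{smallmatrix}0&A\\A'&0\end{smallmatrix}\right)$. A Lipschitz scalar function has the same Lipschitz constant on symmetric matrices in the Frobenius norm, so $A\mapsto\tilde B$ is $O(a^{-2}n^{-1/2})$-Lipschitz. By Gaussian concentration \cite[Proposition 5.34]{vershynin2010}, $\tilde B$ is regular with parameters that depend only on $\rho$. Now apply Theorem \ref{theorem-main}.
\end{proof}

Proposition \ref{proposition-gaussian} and Theorem \ref{theorem-stall} give the separation described in \S\ref{section-introduction}. On the same $\lceil\rho d\rceil\times d$ matrix, with probability tending to one, coordinate descent halves the error in $d^{o(1)}$ rounds in every order, while the Kaczmarz method can need $\exp(d^\beta)$ rounds. By transposition, the favorable bound holds for the Kaczmarz method on underdetermined Gaussian systems with $d\geq\rho n$.

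\subsection{Relaxed, Out-of-Core and Randomized Solvers}

A vector or block step with relaxation parameter $\alpha\in(0,2)$ satisfies Definition \ref{definition-run} with $\theta=\alpha(2-\alpha)$.

Next, consider the out-of-core procedure that motivates \cite{PJM2021}. It loads a group $S$ of directions and works on that group until its residual $\norm{(Bv)_S}$ has shrunk by a factor $\phi$. If $\kappa\phi^2<1$, then \eqref{residual} shows that each load is a step with $\theta=1-\kappa\phi^2$, whatever the inner solver is. The groups may overlap and may be formed adaptively.

Finally, suppose that, given $B$ and the past at any step, each direction is used within the next $N$ steps with probability at least $\pi>0$. A round then lasts more than $\ell N$ steps with conditional probability at most $re^{-\pi\ell}$. So the times in Corollary \ref{corollary-rounds} are finite with probability one, and $\E{\tau_j}\leq jN(1+(1+\log r)/\pi)$. No Markov property is required.

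\section{Conclusion}
\label{section-conclusion}

For a regular random basis with bounded parameters, we replaced the exponentially small guarantee of Meany's inequality by a guarantee of $r^{-o(1)}$ per round, valid for all adaptive orderings simultaneously. For the redundant rows of an overdetermined Gaussian system, we showed that no such guarantee exists. These results have limits. They count rounds rather than arithmetic operations, dense mixing destroys sparsity, the upper bound is exponential in a power of the condition number, and the slow row ordering is adversarial and very long. We do not know the best dependence of $\Lambda(B)$ on $r$ or $\kappa$, the best exponent in Theorem \ref{theorem-stall}, or whether a fast structured transform can replace the Haar matrix.

\end{document}
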